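\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[title]{appendix}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\e}{E}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Exact breakdown of robust subset selection\\ under every contamination pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subset selection fits the best $k$ of $p$ predictors to the best $h$ of $n$ observations. Its objective value is known to have breakdown point $(n-h+1)/n$ when whole observations are replaced, and so do its coefficients if $h$ is large enough. These results give no guarantee when outlying cells are scattered over most rows, as is typical for large $p$. This paper determines exactly which sets of cells can break the estimator at a generic design. In particular, the cellwise breakdown point of the coefficients is $(\min\{n-h,\lfloor(h-k)/(k+1)\rfloor\}+1)/n$, whatever the value of $p$. A second exact formula governs whether the estimation error is bounded uniformly in the true coefficients. With $h$ suitably chosen, both values are optimal. The first equals the largest value that a regression equivariant estimator can have with only $k$ predictors, about $1/(k+2)$, which sharpens the known upper bound to an attained one. The second, about $1/(2k+2)$, is the best that any estimator can guarantee. Sharp thresholds are also derived for Gaussian samples and for randomly located outliers.
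\end{abstract}

\section{Introduction}

Consider a response $Y=(y_1,\ldots,y_n)^T$ and predictors $X=(x_1,\ldots,x_n)^T\in\R^{n\times p}$ related by $Y=X\beta^0+\varepsilon$, where $\beta^0$ is sparse and $p$ may far exceed $n$. For data that contain outliers, Thompson (2022) proposed robust subset selection (or ``robust subsets''), defined by the problem
\begin{equation}
\label{eq:rss}
\min_{\|\beta\|_0\le k}\ \frac12Q(\beta;X,Y),\qquad
Q(\beta;X,Y):=\min_{I\subseteq[n],\,|I|=h}\ \sum_{i\in I}(y_i-x_i^T\beta)^2,
\end{equation}
where $[n]=\{1,\ldots,n\}$. We write $\Theta(X,Y)$ for the optimal value and $\cS(X,Y)$ for the set of minimizers. This set is nonempty because \eqref{eq:rss} is a minimum of finitely many least squares problems. Throughout, $1\le k\le p$ and $k<h\le n$, and
\[
q:=\min(2k,p).
\]

The main theorem of Thompson (2022) is that $\Theta$ stays bounded when $n-h$ rows of the data are replaced, but not when $n-h+1$ are. Christidis and Cohen Freue (2025) obtained the same conclusion for the coefficients when the predictors are in general position and $h$ is sufficiently far above $n/2$.

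Both results charge a whole row for a single faulty entry. If $p\ge n$, one faulty entry per predictor can spoil every row, and neither result applies. Yet a $k$-sparse fit reads only $k+1$ columns of the data, so it might tolerate far more. Against this, the estimator searches over all sets of $k$ columns, and the search can be steered toward those with the most damage. A further limitation is that a bounded estimate need not be anywhere near $\beta^0$. This paper gives an exact breakdown theory that addresses both points.

\subsection{Contamination patterns}

We regard the response as column $0$ of the data. A \emph{pattern} is a tuple $C=(C_0,\ldots,C_p)$ of subsets of $[n]$. A \emph{$C$-contamination} of $(X,Y)$ is any sample $(\tilde X,\tilde Y)$ that differs from it only in cells $(i,j)$ with $i\in C_j$. The pattern is not disclosed to the estimator. For $J\subseteq[p]$, put
\[
C(J):=C_0\cup\bigcup_{j\in J}C_j,\qquad r(C):=\max_{|J|=k}|C(J)|.
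\]
We call $r(C)$ the \emph{reach} of $C$. It is the largest number of residuals of a single $k$-sparse fit that $C$ can alter.

A \emph{contamination model} is a nonempty family $\cC$ of patterns that is closed under permutations of the rows, and $r(\cC)$ is the largest reach of its members. Two models are standard:
\begin{itemize}
\item The \emph{casewise} model of size $m$ allows $m$ whole rows to be replaced. Its reach is $m$.
\item The \emph{cellwise} model of size $m$ allows $m$ cells in every column to be replaced. It contains the casewise model, and its reach is $\min\{n,(k+1)m\}$.
\end{itemize}

\subsection{Contributions and organization}

Our main result, Theorem \ref{the:main}, shows that the two numbers $|C_0|$ and $r(C)$ decide whether a pattern breaks robust subsets. It gives necessary and sufficient conditions for the objective value, for the coefficients, and for the estimation error uniformly in $\beta^0$. Exact casewise and cellwise breakdown points follow. We then show that the cellwise values cannot be improved. Theorem \ref{the:equiv} finds the maximal cellwise breakdown point of regression equivariant estimators, and Theorem \ref{the:all} finds the best uniform cellwise breakdown point that any estimator can guarantee. Robust subsets attains both, although it discards only whole rows. Theorem \ref{the:gauss} shows that the second threshold persists for Gaussian data with known covariance, and gives a dimension-free error bound below it.

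Section \ref{sec:background} reviews earlier work. Section \ref{sec:breakdown} states the main result, Section \ref{sec:optimality} treats optimality, and Section \ref{sec:random} treats random samples and patterns. Section \ref{sec:concluding} lists what remains open. All proofs are in the appendices.

\section{Background}
\label{sec:background}

\subsection{Casewise breakdown in sparse regression}

The finite-sample breakdown point is due to Donoho and Huber (1983). When $k=p$, problem \eqref{eq:rss} is the least trimmed squares (LTS) estimator of Rousseeuw (1984). With suitable $h$, LTS attains the largest casewise breakdown point of any regression equivariant estimator, $(\lfloor(n-p)/2\rfloor+1)/n$ (Rousseeuw and Leroy, 1987). M\"uller (1995) and Mili and Coakley (1996) extended this theory to designs that are not in general position.

Alfons et al.\ (2013) derived the value $(n-h+1)/n$ for LTS with a Lasso penalty, and Insolia et al.\ (2020) give the same value for a version of \eqref{eq:rss} with added norm constraints. For \eqref{eq:rss} itself, the strongest result we know is that of Christidis and Cohen Freue (2025) described above. Those authors also suggested that fitting small models may give some resistance to cellwise outliers, but their theorem is casewise.

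Smucler and Yohai (2017) cautioned that breakdown points can mislead when an estimator is not equivariant. Indeed, the constant estimator never breaks down. This is why we also study a uniform notion, which is related to the classical exact fit property (Rousseeuw and Leroy, 1987).

\subsection{Cellwise contamination}

Alqallaf et al.\ (2009) formalized cellwise contamination. We use the finite-sample cellwise breakdown point as in \"Ollerer and Croux (2015) and Raymaekers and Rousseeuw (2023). The latter paper bounds it by approximately $1/(p+1)$ for regression and scale equivariant estimators; see also the survey by Hubert et al.\ (2026). That bound rests on the observation that changing one cell can move a row onto a prescribed hyperplane, which we use repeatedly. Raymaekers and Rousseeuw (2026) reach a cellwise breakdown point near $1/2$ by combining imputation with a ridge penalty, thereby giving up equivariance. Theorem \ref{the:all} shows that no estimator can offer such a guarantee uniformly in $\beta^0$.

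Chen et al.\ (2013) studied support recovery under columnwise budgets, which they call distributed corruption. Diakonikolas et al.\ (2026) studied dense regression with isotropic Gaussian predictors when a fraction $\eta$ of each column is erased or replaced. They note that an error bound free of $\|\beta^0\|_2$ is achievable for $\eta<0.49/p$, and prove lower bounds proportional to $\|\beta^0\|_2$ for $\eta\ge(2+c)/p$, $c>0$. For replacement, Theorem \ref{the:gauss} locates the point at which the worst-case error becomes unbounded: it is $\eta=1/(2p+2)$, and $\eta=1/(2k+2)$ under sparsity.

\section{Breakdown point}
\label{sec:breakdown}

This section characterizes the patterns that break robust subsets. An estimator may be set-valued, in which case all of its values count.

\begin{definition}
An estimator $T$ \emph{withstands} $C$ at $(X,Y)$ if its values over all $C$-contaminations of $(X,Y)$ form a bounded set. It \emph{uniformly withstands} $C$ at $(X,\varepsilon)$ if
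\[
\sup_{\|\beta^0\|_0\le k}\ \sup_{(\tilde X,\tilde Y)}\ \sup_{\beta\in T(\tilde X,\tilde Y)}\|\beta-\beta^0\|_2<\infty,
\]
where $(\tilde X,\tilde Y)$ ranges over the $C$-contaminations of $(X,X\beta^0+\varepsilon)$. It (uniformly) withstands a model if it does so for every pattern in the model. The \emph{(uniform) casewise or cellwise breakdown point} is the smallest $m/n$, $m\ge1$, such that $T$ does not (uniformly) withstand the corresponding model of size $m$.
\end{definition}

We say that $X$ is \emph{$s$-generic} if all its square submatrices of order at most $s$ are nonsingular. This holds almost surely if $X$ has a density.

\begin{theorem}
\label{the:main}
Let $X$ be $k$-generic, let $Y,\varepsilon\in\R^n$, and let $C$ be any pattern.
\begin{enumerate}
\item[(a)] $\Theta$ withstands $C$ at $(X,Y)$ if and only if $|C_0|\le n-h$.
\item[(b)] $\cS$ withstands $C$ at $(X,Y)$ if and only if
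\[
|C_0|\le n-h\quad\text{and}\quad r(C)\le h-k.
\]
\item[(c)] If $X$ is $q$-generic and $h\ge q$, then $\cS$ uniformly withstands $C$ at $(X,\varepsilon)$ if and only if
\[
r(C)\le\min(n-h,\,h-q).
\]
\end{enumerate}
For Lebesgue almost all $(X,Y)$ and $(X,\varepsilon)$, parts (b) and (c) also hold for every rule that selects a single element of $\cS$.
\end{theorem}

The last sentence shows that breakdown is not an artifact of ties. Substituting the reach of the two standard models gives the following.

\begin{corollary}
\label{cor:bp}
Under the assumptions of Theorem \ref{the:main}, the breakdown points of robust subsets are $(m^\star+1)/n$, with $m^\star$ as in Table \ref{tab:bp}.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Casewise & Cellwise\\
\midrule
Objective value & $n-h$ & $n-h$\\[4pt]
Coefficients & $\min(n-h,\,h-k)$ & $\min\left(n-h,\left\lfloor\dfrac{h-k}{k+1}\right\rfloor\right)$\\[12pt]
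Coefficients, uniform & $\min(n-h,\,h-q)$ & $\left\lfloor\dfrac{\min(n-h,\,h-q)}{k+1}\right\rfloor$\\
\bottomrule
\end{tabular}
\caption{The largest size $m^\star$ of contamination that robust subsets withstands.}
\label{tab:bp}
\end{table}

The top left entry is the theorem of Thompson (2022). When $2h\ge n+k$, the entry below it reduces to the value found by Christidis and Cohen Freue (2025).

The positive statements come with explicit bounds that are valid for any design. Let $X_A$ denote the rows of $X$ indexed by $A$, and set
\[
\lambda_s(a):=\min\{\|X_Av\|_2:\ |A|=a,\ \|v\|_0\le s,\ \|v\|_2=1\}.
\]
If $r=r(C)<h$, every $\hat\beta\in\cS(\tilde X,\tilde Y)$ satisfies
\begin{align}
\lambda_k(h-r)\,\|\hat\beta\|_2&\le2\|Y\|_2&&\text{if }|C_0|\le n-h,\label{eq:b1}\\
\lambda_q(h-r)\,\|\hat\beta-\beta^0\|_2&\le2\|\varepsilon\|_2&&\text{if }r\le n-h,\ Y=X\beta^0+\varepsilon,\ \|\beta^0\|_0\le k.\label{eq:b2}
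\end{align}
These bounds lead to sharp results for designs that are not generic, such as those with dummy variables. Following the nonsparse theory, let $d_s$ be the least $a$ such that every $a\times s$ submatrix of $X$ has rank $s$.

\begin{proposition}
\label{prop:design}
Let $X$ be arbitrary. If $d_k\le h$, the minimum over $Y$ of each breakdown point of $\cS$ is given by the second row of Table \ref{tab:bp} with $h-d_k$ in place of $h-k$. If $d_q\le h$, the minimum over $\varepsilon$ of each uniform breakdown point is given by the third row with $h-d_q$ in place of $h-q$.
\end{proposition}

Four consequences are worth recording:
\begin{itemize}
\item The objective value overstates robustness, since its breakdown ignores contamination of $X$. For $n=500$, $k=5$, $h=375$, and $p\ge10$, the objective value breaks down at 126 cells per column, the coefficients at 62, and the uniform error at 21.
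\item More trimming can give less protection. The cellwise breakdown point of the coefficients grows with $h$ until $h$ is about $n(k+1)/(k+2)$.
\item Suppose the condition in (c) holds and $\beta^0$ has $k$ nonzero entries, each exceeding $2\|\varepsilon\|_2/\lambda_q(h-r)$ in magnitude. By \eqref{eq:b2}, the true support is then selected under every $C$-contamination.
\item The proof of \eqref{eq:b1} uses only that $\hat\beta$ is $k$-sparse and $Q(\hat\beta;\tilde X,\tilde Y)\le Q(0;\tilde X,\tilde Y)$. It therefore covers any descent heuristic started from the trimmed null fit.
\end{itemize}

\section{Optimality}
\label{sec:optimality}

\subsection{Equivariant estimators}

A single-valued estimator is \emph{regression equivariant} if $T(X,Y+Xv)=T(X,Y)+v$ for all $Y$, all $v$, and all $X$ of rank $p$. The next result allows a separate budget for each column.

\begin{theorem}
\label{the:equiv}
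Let $n>p$, let $X$ be $p$-generic, and let $Y\in\R^n$. Fix integers $m_0\ge1$ and $m_1,\ldots,m_p\ge0$. Some regression equivariant estimator withstands at $(X,Y)$ all patterns with $|C_j|\le m_j$, $0\le j\le p$, if and only if
\begin{equation}
\label{eq:budget}
2m_0+m_1+\cdots+m_p\le n-p.
\end{equation}
When \eqref{eq:budget} holds, an equivariant selection from $\cS$ with $k=p$ and $h=n-m_0$ does so.
\end{theorem}

The maximal cellwise breakdown point of regression equivariant estimators is therefore exactly
\begin{equation}
\label{eq:maxequiv}
\frac1n\left(\left\lfloor\frac{n-p}{p+2}\right\rfloor+1\right).
\end{equation}
An intercept is an extra column with budget zero, so including one changes $n-p$ to $n-p-1$. This lowers the bound of Raymaekers and Rousseeuw (2023) from about $1/(p+1)$ to an attained value, and it does not require scale equivariance.

By Corollary \ref{cor:bp}, robust subsets with $h=n-\lfloor(n-k)/(k+2)\rfloor$ has cellwise breakdown point \eqref{eq:maxequiv} with $k$ in place of $p$. It thus matches the best equivariant estimator that is told which $k$ predictors to use. The search over subsets costs nothing.

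\subsection{Arbitrary estimators}

For the uniform breakdown point, no restriction on the competitors is needed.

\begin{theorem}
\label{the:all}
Let $n>q$, $\varepsilon\in\R^n$, and $h=\lceil(n+q)/2\rceil$.
\begin{enumerate}
\item[(a)] At every $q$-generic $X$, robust subsets has uniform cellwise breakdown point
\[
\frac1n\left(\left\lfloor\frac{n-q}{2(k+1)}\right\rfloor+1\right).
\]
No estimator has a larger one at almost every $X$.
\item[(b)] Let $\cC$ be any contamination model. If $2r(\cC)\le n-q$, robust subsets uniformly withstands $\cC$ at every $q$-generic $X$. If $2r(\cC)>n-k$, no estimator uniformly withstands $\cC$ at almost every $X$.
\end{enumerate}
\end{theorem}

By (a), detecting, imputing, or downweighting individual cells cannot raise this guarantee by even one cell per column. By (b), a single choice of $h$ is within $\lceil k/2\rceil$ of the optimal reach in all contamination models at once.

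\section{Random samples and random patterns}
\label{sec:random}

\subsection{Gaussian samples}

Theorem \ref{the:all} leaves open whether knowing the distribution of $X$ helps, and \eqref{eq:b2} leaves open how the error behaves as the dimensions grow. Suppose that the $x_i$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite, and that the $\varepsilon_i$ are iid $N(0,\sigma^2)$, $\sigma>0$, independent of $X$. Write $\|v\|_\Sigma^2=v^T\Sigma v$. For a model $\cC$, let $\mathcal E(T,\beta^0)$ be the supremum of $\|\beta-\beta^0\|_\Sigma/\sigma$ over all values $\beta$ of $T$ at all contaminations of $(X,X\beta^0+\varepsilon)$ that $\cC$ allows. Let $g$ be the quantile function of $\chi^2_1$, and put $G(a)=\int_0^ag(u)\,du$.

\begin{theorem}
\label{the:gauss}
\begin{enumerate}
\item[(a)] Let $n\to\infty$ with $k\log(ep/k)=o(n)$, $h/n\to\alpha$, and $r(\cC)/n\to\delta<\min(\alpha,1-\alpha)$. Then, for any sequence of $\Sigma$ and $\sigma$,
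\[
\sup_{\|\beta^0\|_0\le k}\mathcal E(\cS,\beta^0)\le\left(\frac{G(\alpha+\delta)-G(\delta)}{G(\alpha-\delta)}-1\right)^{1/2}+o_P(1).
\]
\item[(b)] For all $n,p,k,\cC$, all $\rho>0$, and every Borel estimator $T$, which may depend on $\Sigma$, $\sigma$, and $\cC$,
\[
\sup_{\|\beta^0\|_0\le k}\Pr\{\mathcal E(T,\beta^0)\ge\rho\}\ge\frac12\Pr\left\{\mathrm{Bin}\left(n,\tfrac2\pi\arctan\rho\right)\le2r(\cC)\right\}.
\]
\end{enumerate}
\end{theorem}

If $r(\cC)/n\to\delta\ge1/2$, the right-hand side in (b) tends to $1/2$ for every $\rho$. If $\delta<1/2$, it does so for $\rho<\tan(\pi\delta)$. Hence, when $k\log(ep/k)=o(n)$, uniformly bounded error is achievable exactly when $\delta<1/2$, and uniform consistency exactly when $\delta=0$. Robust subsets with $h/n\to1/2$ achieves both. In the cellwise model, the threshold is $(k+1)m/n=1/2$.

The proof of (a) compares trimmed scales, as in the maximum bias calculations of Martin et al.\ (1989). The proof of (b) uses a coupling with few disagreeing cells, the general strategy of Diakonikolas et al.\ (2026). The sharp constant comes from making the coupling maximal while confining each disagreement to one prescribed cell.

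\subsection{Randomly located outliers}

Suppose now that each cell belongs to $C$ independently with probability $\eta\in(0,1)$, as in Alqallaf et al.\ (2009). The values placed in those cells remain arbitrary. Let $\kl(a,a_0)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $a$ and $a_0$.

\begin{proposition}
\label{prop:random}
Fix $k$ and $\eta$, and let $n\to\infty$ with $(\log p)/n\to\gamma\in[0,\infty)$. Put $a_0=(1-\eta)^k$, and let $a^\star$ be the least $a\in[0,a_0]$ with $(1-\eta)\kl(a,a_0)\le k\gamma$. Then, in probability,
\[
r(C)/n\to\delta^\star:=1-(1-\eta)a^\star.
\]
\end{proposition}

Let $h/n\to\alpha\in(0,1)$ and let the designs be $q$-generic. By Theorem \ref{the:main}, the probability that $\cS$ withstands $C$ tends to one if $\eta<1-\alpha$ and $\delta^\star<\alpha$. The probability that it does so uniformly tends to one if $\delta^\star<\min(\alpha,1-\alpha)$. Each probability tends to zero if one of its inequalities is strictly reversed. When $\gamma=0$, we have $\delta^\star=1-(1-\eta)^{k+1}$. Irrelevant predictors therefore move these thresholds only if there are exponentially many of them.

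\section{Concluding remarks}
\label{sec:concluding}

The breakdown of robust subset selection is governed by how many rows the contamination can reach through the response and any $k$ predictors. This yields exact cellwise breakdown points that do not deteriorate as $p$ grows, and that are optimal in the senses of Section \ref{sec:optimality}.

Three questions are not settled here. The two bounds in Theorem \ref{the:gauss} have the same threshold but different orders below it: $\sqrt\delta$ against $\delta$ as $\delta\to0$. For general models with $k<p$, Theorem \ref{the:all}(b) leaves the window $n-q<2r(\cC)\le n-k$. Finally, the uniform guarantees are stated for global minimizers, and we do not show that they can be achieved in polynomial time.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alfons, A., Croux, C., and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Annals of Applied Statistics} 7, 226--248.

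Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. (2009). Propagation of outliers in multivariate data. \emph{Annals of Statistics} 37, 311--331.

Chen, Y., Caramanis, C., and Mannor, S. (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Christidis, A.-A. and Cohen Freue, G. (2025). Robust multi-model subset selection. arXiv:2311.13202.

Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H., and Pittas, T. (2026). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.

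Hubert, M., Raymaekers, J., and Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.

Insolia, L., Kenney, A., Chiaromonte, F., and Felici, G. (2020). Simultaneous feature selection and outlier detection with optimality guarantees. arXiv:2007.06114.

Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Annals of Statistics} 17, 1608--1630.

Mili, L. and Coakley, C. W. (1996). Robust estimation in structured linear regression. \emph{Annals of Statistics} 24, 2593--2607.

M\"uller, C. H. (1995). Breakdown points for designed experiments. \emph{Journal of Statistical Planning and Inference} 45, 413--427.

\"Ollerer, V. and Croux, C. (2015). Robust high-dimensional precision matrix estimation. arXiv:1501.01219.

Raymaekers, J. and Rousseeuw, P. J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Raymaekers, J. and Rousseeuw, P. J. (2026). Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.

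Rousseeuw, P. J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.

Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley.

Smucler, E. and Yohai, V. J. (2017). Robust and sparse estimators for linear regression models. \emph{Computational Statistics \& Data Analysis} 111, 116--130.

Thompson, R. (2022). Robust subset selection. \emph{Computational Statistics \& Data Analysis} 169, 107415.

\endgroup

\begin{appendices}

\section{Breakdown point}

Below, $1_A$ is the indicator vector of a set $A$, $e_j$ is the $j$th unit vector, and $X_{A,J}$ is the submatrix with rows $A$ and columns $J$.

\subsection{Proof of Theorem \ref{the:main}}

We use three lemmas. The first gives the bounds, and the other two describe the two ways in which the estimator can be broken.

\begin{lemma}
\label{lem:bound}
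Let $X$ be arbitrary and $Y=X\beta^0+u$ with $\|\beta^0\|_0\le k$. Suppose that $|C(\supp\beta^0)|\le n-h$. For every $C$-contamination and every $\hat\beta\in\cS(\tilde X,\tilde Y)$, there is a set $A$ of at least $h-r(C)$ rows with $\|X_A(\hat\beta-\beta^0)\|_2\le2\|u\|_2$.
\end{lemma}

\begin{proof}
At least $h$ residuals of $\beta^0$ are unaltered, so
\[
Q(\hat\beta;\tilde X,\tilde Y)\le Q(\beta^0;\tilde X,\tilde Y)\le\|u\|_2^2.
\]
Let $I$ attain $Q(\hat\beta;\tilde X,\tilde Y)$, and put $A=I\setminus C(\supp\hat\beta)$. Then $|A|\ge h-r(C)$. The residuals of $\hat\beta$ on $A$ are unaltered, so $\|u_A-X_A(\hat\beta-\beta^0)\|_2\le\|u\|_2$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:push}
Fix a matrix $\tilde X$, a vector $u$, and sets with $|D|=n-h+1$, $|J|=k$, and $\tilde X_{D,J}\ne0$. For $t>0$, let $\beta_t$ be supported in $J$, and let $\tilde Y_t=\tilde X\beta_t+u+t1_D$. Then the distance from $\beta_t$ to $\cS(\tilde X,\tilde Y_t)$ tends to infinity with $t$.
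\end{lemma}

\begin{proof}
Choose $i\in D$ and $j\in J$ with $\tilde x_{ij}\ne0$. The set $I=([n]\setminus D)\cup\{i\}$ has $h$ elements. Let $z$ be column $j$ of $\tilde X_I$ and $c=\tilde x_{ij}/\|z\|_2^2$. Then
\[
\theta:=\|(1_D)_I-cz\|_2=(1-\tilde x_{ij}^2/\|z\|_2^2)^{1/2}<1.
\]
The $k$-sparse vector $\beta_t+tce_j$ thus has $Q^{1/2}\le\theta t+\|u\|_2$. On the other hand, every set of $h$ rows meets $D$, so every $\beta$ has
\[
Q(\beta;\tilde X,\tilde Y_t)^{1/2}\ge t-\|u\|_2-\|\tilde X\|_2\|\beta-\beta_t\|_2.
\]
Every minimizer therefore satisfies $\|\tilde X\|_2\|\beta-\beta_t\|_2\ge(1-\theta)t-2\|u\|_2$.
\end{proof}

\begin{lemma}
\label{lem:pull}
Let $s\in\{k,q\}$ with $s\le h$, let $X$ be $s$-generic, and let $u\in\R^n$. Suppose that $r(C)>h-s$. For all large integers $t$, there are $k$-sparse vectors $\beta^0_t$ and $\beta_t$ and a $C$-contamination of $(X,X\beta^0_t+u)$ at which $\beta_t$ is a minimizer, such that $\|\beta_t-\beta_t^0\|_2\to\infty$. If $s=k$, then $\beta^0_t=0$. For almost every $(X,u)$, these minimizers are unique.
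\end{lemma}

\begin{proof}
Let $J$ attain $r(C)$, and fix $U\supseteq J$ with $|U|=s$. Choose $R\subseteq C(J)$ with $|R|=h-s+1$ and $B\subseteq[n]\setminus R$ with $|B|=s-1$. For each $i\in R$, fix $j(i)\in J\cup\{0\}$ with $i\in C_{j(i)}$.

The matrix $X_{B,U}$ has rank $s-1$. Its kernel is spanned by its vector $v$ of signed maximal minors, none of which is zero (take $v=1$ if $s=1$). Let $w$ be the minimum norm solution of $X_{B,U}w=u_B$. Extend $v$ and $w$ by zeros, and put $\Delta_t=w+tv$. Let $\beta_t$ equal $\Delta_t$ on $J$, let $\beta^0_t$ equal $-\Delta_t$ on $U\setminus J$, and let both vanish elsewhere. Both are $k$-sparse, and $\beta_t-\beta_t^0=\Delta_t$ diverges.

In the sample $(X,X\beta^0_t+u)$, the residuals of $\beta_t$ on $B$ are $u_B-X_B\Delta_t=0$. For large $t$, the support of $\beta_t$ is exactly $J$. Each row $i\in R$ can then be moved onto the hyperplane $H=\{(x,y):y=x^T\beta_t\}$ by changing only the cell $(i,j(i))$. Now $\beta_t$ fits the $h$ rows $R\cup B$ exactly, so it is a minimizer.

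For uniqueness, give $(X,u)$ independent standard normal entries. Fix $t$ and condition on $(X_B,u_B)$, which determines $\beta_t$ and $\beta^0_t$. We work on the event that $X_B$ is $s$-generic and $\supp\beta_t=J$. After contamination, the rows outside $B$ are independent. Those outside $R$ have a density on $\R^{p+1}$. Those in $R$ are linear projections onto $H$ of nondegenerate normal vectors, so they have a density on $H$. In both cases $\tilde x_i$ has a density on $\R^p$. Starting from the rows in $B$ and adding other rows one at a time, we see that all $k\times k$ submatrices of $\tilde X$ are almost surely nonsingular.

Any other minimizer $\beta'$ also fits $h$ rows exactly. Since $h>|B|$, one of them, say row $i$, lies outside $B$. Since $h>k$, there are $k$ further such rows, and they determine $\beta'$ once a $k$-set containing its support is given. Thus $\beta'$ belongs to a finite list of vectors that depends only on the rows other than $i$. Given those rows, row $i$ lies on the hyperplane of a fixed $\beta'\ne\beta_t$ with probability zero. A union over $i$ and $t$ completes the proof.
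\end{proof}

We now prove the theorem in two parts.

\paragraph{Sufficiency.} If $|C_0|\le n-h$, comparison with $\beta=0$ gives $0\le\Theta(\tilde X,\tilde Y)\le\|Y\|_2^2/2$. Lemma \ref{lem:bound} with $\beta^0=0$ and $u=Y$ gives \eqref{eq:b1}. With $u=\varepsilon$ it gives \eqref{eq:b2}, because $\hat\beta-\beta^0$ is $q$-sparse. If $X$ is $s$-generic and $a\ge s$, then $\lambda_s(a)>0$ by compactness. This proves sufficiency in all three parts.

\paragraph{Necessity.} For (a), suppose $|C_0|>n-h$, and take $D\subseteq C_0$ with $|D|=n-h+1$. For $|I|=h$ and $|J|=k$, consider the vectors $w$ supported in $D$ for which $w_I$ lies in the column space of $X_{I,J}$. They form a proper subspace of $\R^D$. Indeed, there is some $i\in I\cap D$, and $X_{I,J}a=(e_i)_I$ would make $a$ orthogonal to $h-1\ge k$ rows of $X_{I,J}$, forcing $a=0$. Choose $w\in\R^D$ outside these finitely many subspaces. Then $\Theta(X,Y+tw)\to\infty$.

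For (b), if $|C_0|>n-h$, apply Lemma \ref{lem:push} with $D\subseteq C_0$, $\tilde X=X$, $\beta_t=0$, and $u=Y$. If $r(C)>h-k$, apply Lemma \ref{lem:pull} with $s=k$ and $u=Y$.

For (c), if $r(C)>h-q$, apply Lemma \ref{lem:pull} with $s=q$ and $u=\varepsilon$. Suppose instead that $r(C)>n-h$. Take $J$ attaining the reach and $D\subseteq C(J)$ with $|D|=n-h+1$. Let $c>0$ differ from all entries of $X$, and set $\beta^0=(t/c)1_J$. For each $i\in D$, add $t$ to $y_i$ if $i\in C_0$. Otherwise subtract $c$ from one fixed cell $x_{ij}$ with $j\in J$ and $i\in C_j$. The resulting $\tilde X$ does not depend on $t$ and has $\tilde X_{D,J}\ne0$, and $\tilde Y=\tilde X\beta^0+\varepsilon+t1_D$. Lemma \ref{lem:push} applies.

Finally, Lemmas \ref{lem:bound} and \ref{lem:push} concern every minimizer, and the minimizer in Lemma \ref{lem:pull} is unique for almost every sample. Since there are finitely many patterns, the assertion about selection rules follows. \qed

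\subsection{Proof of Proposition \ref{prop:design}}

Since $\lambda_s(a)>0$ for $a\ge d_s$, the lower bounds follow from \eqref{eq:b1} and \eqref{eq:b2}. For the upper bounds, let $r$ be the reach of the model of size $m$. Both models are closed under permutations of the predictors as well as of the rows.

The matrix $X$ has a nonzero entry $x_{ij}$, and we can choose the pattern so that $i\in D$ and $j\in J$. The two applications of Lemma \ref{lem:push} above then remain valid. They cover $m>n-h$ in the ordinary case and $r>n-h$ in the uniform case.

It remains to treat $r>h-d_s$, where $s=k$ in the ordinary case and $s=q$ in the uniform case. By minimality of $d_s$, there are a set $B$ of $d_s-1$ rows and a vector $v\ne0$, supported in an $s$-set $U$, with $X_Bv=0$. Choose a $k$-set $J\subseteq U$, a set $R$ of $h-d_s+1$ rows outside $B$, and a pattern in the model with $R\subseteq C(J)$. Put $u=X1_U$ and $\Delta_t=1_U+tv$. Then $X_B\Delta_t=u_B$, and $\Delta_t$ has support $U$ for large $t$. The construction in Lemma \ref{lem:pull} gives a minimizer $\beta_t$ with $\beta_t-\beta_t^0=\Delta_t$. Hence breakdown occurs at $Y=u$ in the ordinary case and at $\varepsilon=u$ in the uniform case. \qed

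\section{Optimality}

\subsection{Proof of Theorem \ref{the:equiv}}

Suppose \eqref{eq:budget} holds, and take $k=p$ and $h=n-m_0>p$. Every admissible pattern has $|C_0|\le n-h$ and $r(C)\le m_0+\cdots+m_p\le h-p$, so $\cS$ withstands it by Theorem \ref{the:main}(b). To obtain an equivariant selection, let $T_0$ be any selection from $\cS$. For $X$ of rank $p$ with least squares estimate $\bar\beta$, put $T(X,Y)=\bar\beta+T_0(X,Y-X\bar\beta)$, and put $T=T_0$ otherwise. This estimator is regression equivariant and takes its values in $\cS$.

For the converse, we combine the classical shift argument (Rousseeuw and Leroy, 1987) with single-cell moves. Suppose \eqref{eq:budget} fails. Take a set $B$ of $p-1$ rows and a vector $v$ without zero entries such that $X_Bv=0$. The other $n-p+1$ rows can be partitioned into sets $D_+,D_-,R_1,\ldots,R_p$ with $|D_\pm|\le m_0$, $|R_j|\le m_j$, and $D_+\ne\emptyset$.

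For $i\in R_j$, change $x_{ij}$ so that $\tilde x_i^Tv=0$. The matrix $\tilde X$ has rank $p$ because the rows $B\cup D_+$ are unchanged, and $\tilde Xv$ vanishes outside $D_+\cup D_-$. Form $Y_+$ from $Y$ by adding $tx_i^Tv$ to $y_i$ for $i\in D_+$. Form $Y_-$ from $Y$ by subtracting $tx_i^Tv$ from $y_i$ for $i\in D_-$. Both $(\tilde X,Y_+)$ and $(\tilde X,Y_-)$ are admissible contaminations, and $Y_+=Y_-+t\tilde Xv$. For any regression equivariant $T$,
\[
T(\tilde X,Y_+)-T(\tilde X,Y_-)=tv,
\]
so the two values cannot both stay bounded as $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{the:all}}

For the given $h$, we have $\min(n-h,h-q)=\lfloor(n-q)/2\rfloor$. The claims about robust subsets thus follow from Theorem \ref{the:main}(c). For the impossibility claims, it suffices to consider single-valued estimators $T$.

\paragraph{Part (a).} Let $m=\lfloor(n-q)/(2k+2)\rfloor+1$, so that $2m(k+1)\ge n-q+1$. Choose $k$-sets $J,J'$ whose union $U$ has $q$ elements, and a bijection $\phi:J\to J'$ that fixes $J\cap J'$ pointwise. Let $B$ be a set of $q-1$ rows. Partition the other rows into $k+1$ sets $R_j$, $j\in J\cup\{0\}$, each of size at most $2m$.

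Let $X$ have independent standard normal entries. As in Lemma \ref{lem:pull}, $X_B$ almost surely determines a vector $v$ with support $U$ and $X_Bv=0$. Let $\beta$ equal $-v$ on $J\setminus J'$, equal $v$ on $J\cap J'$, and vanish elsewhere. Put $\beta'=\beta+v$. The supports of $\beta$ and $\beta'$ are $J$ and $J'$.

The vectors $a_j=e_j+e_{\phi(j)}$, $j\in J$, have disjoint supports, and both $a_j^T\beta$ and $a_j^T\beta'$ are nonzero. Define $X'$ by $x_i'=x_i$ for $i\in B\cup R_0$ and
\[
x_i'=x_i-\frac{x_i^Tv}{a_j^T\beta'}\,a_j,\qquad i\in R_j,\ j\in J.
\]
Given $X_B$, this map of $x_i$ is linear with determinant $1-a_j^Tv/a_j^T\beta'=a_j^T\beta/a_j^T\beta'\ne0$. Hence $X'$, like $X$, has an absolutely continuous distribution. Moreover, $(x_i')^T\beta'=x_i^T\beta$ for all $i\notin R_0$.

For every $t$, the samples
\[
Z_t=(X,tX\beta+\varepsilon)\quad\text{and}\quad Z_t'=(X',tX'\beta'+\varepsilon)
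\]
therefore differ in at most $2m$ cells of each column. Dividing these cells evenly yields a sample $W_t$ within $m$ cells per column of both. Since
\[
\|T(W_t)-t\beta\|_2+\|T(W_t)-t\beta'\|_2\ge t\|v\|_2,
\]
and $X,X'$ do not depend on $t$, the estimator $T$ fails to withstand the cellwise model of size $m$ uniformly at $(X,\varepsilon)$ or at $(X',\varepsilon)$. This happens almost surely. As both designs are absolutely continuous, the set of designs at which $T$ fails is not null.

\paragraph{Part (b).} Let $J$ attain the reach of $\cC$, and let $B$ be a set of $k-1$ rows. Since $2r(\cC)\ge n-k+1$, permuting rows gives $C,C'\in\cC$ with $[n]\setminus B\subseteq C(J)\cup C'(J)$. Assign each $i\notin B$ to a set $R_j$ with $j\in J\cup\{0\}$ and $i\in C_j\cup C_j'$.

Repeat the construction with $J'=U=J$. Now $Z_t$ and $Z_t'$ differ only in cells of $C$ or $C'$. Let $W_t$ agree with $Z_t'$ on the cells of $C$ and with $Z_t$ elsewhere. It is a $C$-contamination of $Z_t$ and a $C'$-contamination of $Z_t'$, and we conclude as before. \qed

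\section{Random samples and random patterns}

\subsection{Proof of Theorem \ref{the:gauss}}

Write $r=r(\cC)$.

\paragraph{Part (a).} For each $q$-sparse $v$, the variables
\[
w_i(v)=\frac{(\varepsilon_i-x_i^Tv)^2}{\sigma^2+\|v\|_\Sigma^2}
\]
are iid with the $\chi_1^2$ distribution function $F$. Let $F_v$ be their empirical distribution function and $w_{(i)}(v)$ their order statistics.

For a fixed support, the sets $\{(x,z):|z-x^Tv|\le c\}$ are intersections of two half-spaces in $\R^{q+1}$. Such half-spaces have VC dimension $q+2$. By Sauer's lemma, for $n\ge q+2$ the class obtained by varying $v$ and $c$ picks out at most
\[
K_n=\binom pq\left(\frac{en}{q+2}\right)^{2(q+2)}=e^{o(n)}
\]
subsets of any $n$ points. The Vapnik--Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives
\[
\Pr\Big\{\sup_v\|F_v-F\|_\infty>\xi\Big\}\le8K_ne^{-n\xi^2/32}\to0\qquad\text{for each }\xi>0.
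\]
Since $F$ is continuous, $|F(w_{(i)}(v))-i/n|\le\|F_v-F\|_\infty$. Also $\alpha+\delta<1$, and $g$ is uniformly continuous on compact subsets of $[0,1)$. Hence
\begin{equation}
\label{eq:order}
\sup_{\|v\|_0\le q}\ \max_{i\le h+r}|w_{(i)}(v)-g(i/n)|=o_P(1).
\end{equation}

Take any $k$-sparse $\beta^0$, any allowed contamination, and any minimizer $\hat\beta$, and put $v=\hat\beta-\beta^0$. At most $r$ residuals of $\beta^0$ are altered, so the $i$th smallest of its unaltered squared residuals is at most $\sigma^2w_{(i+r)}(0)$. Any $h$ residuals of $\hat\beta$ include $h-r$ unaltered ones. Therefore
\[
(\sigma^2+\|v\|_\Sigma^2)\sum_{i=1}^{h-r}w_{(i)}(v)\le Q(\hat\beta;\tilde X,\tilde Y)\le Q(\beta^0;\tilde X,\tilde Y)\le\sigma^2\sum_{i=r+1}^{h+r}w_{(i)}(0).
\]
By \eqref{eq:order}, the two sums divided by $n$ converge in probability, uniformly in $v$, to $G(\alpha-\delta)>0$ and $G(\alpha+\delta)-G(\delta)$. Rearranging gives (a).

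\paragraph{Part (b).} Let $J$ attain the reach of $\cC$. Fix $\Delta$ supported in $J$ with $\|\Delta\|_\Sigma=2\sigma\rho$, and put $\beta=t1_J$ and $\beta'=\beta+\Delta$. Let $P$ and $P'$ be the distributions of one row under $\beta$ and $\beta'$. Let $\Phi$ be the standard normal distribution function, and let $N_1,N_2$ be independent standard normal variables. Conditioning on $x$ shows that the total variation distance is
\[
\tau:=\tv(P,P')=\e\left[2\Phi\left(\frac{|x^T\Delta|}{2\sigma}\right)-1\right]=\Pr(|N_1|\le\rho|N_2|)=\frac2\pi\arctan\rho,
\]
whatever the value of $t$. Decompose $P=(1-\tau)M+\tau\mu$ and $P'=(1-\tau)M+\tau\mu'$ with probability measures $M,\mu,\mu'$.

Let the subscript $-j$ denote deletion of column $j$. We claim that
\begin{equation}
\label{eq:marg}
\zeta_t:=\max_{j\in J\cup\{0\}}\tv(\mu_{-j},\mu'_{-j})=\frac1\tau\max_{j\in J\cup\{0\}}\tv(P_{-j},P'_{-j})\to0\quad\text{as }t\to\infty.
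\end{equation}
The equality holds because $P-P'=\tau(\mu-\mu')$. For $j=0$, the marginals coincide. For $j\in J$, the distribution of $x_j$ given $x_{-j}$ is $N(c^Tx_{-j},\kappa^2)$ for some vector $c$ and some $\kappa>0$. Given $x_{-j}$, the response is then normal under both $P$ and $P'$. The means differ by $(\Delta_{-j}+\Delta_jc)^Tx_{-j}$, which is free of $t$. The variances $\sigma^2+\kappa^2t^2$ and $\sigma^2+\kappa^2(t+\Delta_j)^2$ diverge, and their ratio tends to one. The conditional total variation distance thus tends to zero, and dominated convergence gives \eqref{eq:marg}.

For each $j\in J\cup\{0\}$, couple $\mu_{-j}$ and $\mu'_{-j}$ maximally, and then draw column $j$ from the respective conditional distributions. This yields a coupling $\Gamma_j$ of $\mu$ and $\mu'$ whose two rows agree outside column $j$ with probability at least $1-\zeta_t$.

We now couple two samples $Z\sim P^n$ and $Z'\sim(P')^n$. Let $D$ contain each row independently with probability $\tau$. If $|D|\le2r$, permuting rows gives $C,C'\in\cC$, depending only on $D$, with $D\subseteq C(J)\cup C'(J)$. For $i\in D$, choose $j(i)\in J\cup\{0\}$ with $i\in C_{j(i)}\cup C'_{j(i)}$. If $|D|>2r$, put $j(i)=0$. Given $D$, draw the pairs of rows independently, using one common draw from $M$ for $i\notin D$ and a draw from $\Gamma_{j(i)}$ for $i\in D$. The marginals of $\Gamma_j$ do not depend on $j$, so $Z$ and $Z'$ have the required distributions.

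With probability at least $\Pr(|D|\le2r)-n\zeta_t$, we have $|D|\le2r$ and the samples differ only in cells of $C$ or $C'$. On this event, let $W$ agree with $Z'$ on the cells of $C$ and with $Z$ elsewhere. It is an allowed contamination of both samples, and $T(W)$ is at $\Sigma$-distance at least $\sigma\rho$ from $\beta$ or from $\beta'$. Consequently,
\[
\Pr\{\mathcal E(T,\beta)\ge\rho\}+\Pr\{\mathcal E(T,\beta')\ge\rho\}\ge\Pr\{\mathrm{Bin}(n,\tau)\le2r\}-n\zeta_t.
\]
Letting $t\to\infty$ proves (b). \qed

\subsection{Proof of Proposition \ref{prop:random}}

Condition on $C_0$, and let $N=n-|C_0|$. By the law of large numbers, we may assume that $N/n\to1-\eta$, so that $(\log p)/N\to\gamma':=\gamma/(1-\eta)$. For a $k$-set $J$, the number $V_J=n-|C(J)|$ is $\mathrm{Bin}(N,a_0)$. It suffices to show that $\min_JV_J/N\to a^\star$ in probability.

For $0\le a<a^\star$, the Chernoff bound and a union bound give
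\[
\Pr\Big(\min_JV_J\le aN\Big)\le p^ke^{-N\kl(a,a_0)}\to0.
\]
If $\gamma=0$, then $a^\star=a_0$, and the law of large numbers for a single $J$ gives the matching bound.

Suppose $\gamma>0$, and fix $a\in(a^\star,a_0)$, so that $\kl(a,a_0)<k\gamma'$. Let $\nu$ be the product Bernoulli$(\eta)$ distribution on $\{0,1\}^k$. Let $\mu$ give mass $a$ to the zero vector and be proportional to $\nu$ elsewhere. Then $\mu$ is exchangeable, and $\kl(\mu,\nu)=\kl(a,a_0)$. For an exchangeable distribution, Han's inequality (Cover and Thomas, 2006, Theorem 17.6.1) says that the entropy of the marginal $\mu_A$ is at least $|A|/k$ times that of $\mu$. The cross-entropy with $\nu_A$ is proportional to $|A|$. Hence, for nonempty $A\subseteq[k]$,
\begin{equation}
\label{eq:han}
\kl(\mu_A,\nu_A)\le\frac{|A|}k\kl(\mu,\nu)<|A|\gamma'.
\end{equation}

Choose distributions $\mu^N\to\mu$ whose masses are multiples of $1/N$. Form $k$ disjoint blocks of $p'=\lfloor p/k\rfloor$ predictors. Let $L$ count the $k$-tuples, with one predictor from each block, whose contamination indicators have empirical distribution $\mu^N$ over the $N$ rows outside $C_0$. Let $P_A$ be the probability that the entries in positions $A$ of a given tuple have empirical distribution $\mu^N_A$, with $P_\emptyset=1$. The method of types (Cover and Thomas, 2006, Theorem 11.1.4) gives $P_A=\exp\{-N\kl(\mu_A,\nu_A)+o(N)\}$.

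Consider two tuples that coincide exactly in the positions $A$. Given any realization of the shared columns with empirical distribution $\mu_A^N$, the two tuples are counted independently. By symmetry of the rows, each is counted with probability $P_{[k]}/P_A$. Both are thus counted with probability $P_{[k]}^2/P_A$. There are at most $(p')^{2k-|A|}$ such pairs, so \eqref{eq:han} yields
\[
\frac{\e L^2}{(\e L)^2}\le1+\sum_{A\ne\emptyset}\frac1{(p')^{|A|}P_A}\to1.
\]
By Chebyshev's inequality, $L>0$ with probability tending to one. In that event, some $J$ has $V_J/N=\mu^N(0)$, which tends to $a$. Letting $a\downarrow a^\star$ completes the proof. \qed

\end{appendices}
\end{document}
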